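# ON PROTO-DIFFERENTIABILITY OF TRIMMED EFFICIENT FRONTIERS IN CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parametric convex vector optimization problems with compact feasible sets, whose data are either jointly convex or continuously differentiable and subject to Slater's condition. The efficient frontier map and the efficient solution map of such a problem need not be proto-differentiable. We prove that the frontier map becomes locally Lipschitz, and semi-differentiable at every point of its graph, after the removal of a suitable set of points supported only by weights near the boundary of the dual cone. The tolerance is arbitrary, and no condition is imposed at the reference point. The solution map acquires the same properties, on relatively compact sets of parameters, after the addition of suitable quasi-efficient solutions. Both results come from a covering theorem for convex functions, in which the number of Lipschitz cells does not depend on the function. We also give inner and outer approximations of the resulting proto-derivative by properly efficient points.

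2020 *Mathematics Subject Classification*: 90C29, 90C31, 49J53, 52A41.

*Key words and phrases*: Vector optimization, Efficient frontier map, Efficient solution map, Proto-derivative, Lipschitz cell.

## 1. INTRODUCTION

Since the work of Tanino [18, 19] and Shi [17], graphical derivatives have been used to describe how the efficient frontier $E(u)$ of a vector optimization problem responds to a parameter $u$. The early results estimate the contingent derivative, which records what happens along some sequence of step sizes. An approximation valid for all small step sizes requires the proto-differentiability of Rockafellar [14], or the stronger property of semi-differentiability.

Lee and Huy [9] studied this question for $E$ and for the efficient solution map $S$. For convex problems they obtained the proto-differentiability of $E$ at normally efficient points, under a further qualification condition. They passed from $E$ to $S$ when the Jacobian of the objective is strictly monotone. Luc, Soleimani-damaneh and Zamani [11] proved the semi-differentiability of $E$ at uniformly efficient points, without convexity. Bao and Cao [2] transferred second-order derivatives from $E$ to $S$ under an error bound. Upper Hölder estimates for $E$ were derived by Bednarczuk [3] from a growth condition.

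All these differentiability results require a condition at the reference point, and such a condition cannot simply be dropped. In Example 4.1, with two continuously differentiable convex objectives, neither $E$ nor $S$ is proto-differentiable everywhere. Imposing a small lower bound on the weights does not help.

Our purpose is to show that a different kind of truncation works at all points simultaneously. We treat problems with compact convex feasible sets that satisfy (A1) and (A2) below. Let $E_\varepsilon(u)$ be the set of efficient points supported by a unit weight at distance at least $\varepsilon$ from the boundary of the dual cone. Let $S_\varepsilon(u)$ be the set of $\varepsilon$-quasi-efficient solutions. For every small $\varepsilon>0$ we construct multifunctions with
$$E_{2\varepsilon}(u)\subset G_\varepsilon(u)\subset E_\varepsilon(u)\subset E(u),\qquad S(u)\subset H_\varepsilon(u)\subset S_\varepsilon(u),$$
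which are locally Lipschitz and semi-differentiable at every point of their graphs. For $H_\varepsilon$ we need a uniform Lipschitz constant of the objective, which exists on relatively compact sets of parameters. With $n$ objectives, $G_\varepsilon(u)$ is a union of $O(\varepsilon^{1-n})$ Lipschitz cells. It depends on the set of attainable values with Lipschitz constant $O(1/\varepsilon)$, and the latter order is optimal. The implied constants depend only on $n$. For nonconvex $C^1$ objectives we obtain a proto-differentiable enlargement of the Kuhn-Tucker map.

The main step is Theorem 3.1, which covers the points of small slope of a convex function by a bounded number of cells. Finiteness is essential, because proto-differentiability is preserved by finite unions of closed graphs but not by infinite ones. Our cells are modelled on the L-regular cells of Kurdyka [8] and Parusiński [12] in subanalytic geometry, but convexity takes the place of analyticity. The closest structural result for convex functions known to us is that of Zajíček [20], who covers their singular sets by countably many delta-convex surfaces. We also use the Steiner point [1, Chapter 9], in a functional form like that of Sellke [16]. Differentiability of Steiner-type selections of convex-valued maps was studied by Dentcheva [5].

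Section 2 contains the definitions and auxiliary lemmas. The covering theorem is proved in Section 3 and applied to the solution and frontier maps in Section 4. Section 5 deals with the proto-derivative of the trimmed frontier.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $d_H$ for the Hausdorff distance and $\iota_\Omega$ for the indicator function of $\Omega$. Let $C\ne\{0\}$ be a closed convex pointed cone in $\mathbb R^n$. Its dual cone $C^*=\{\lambda:\langle\lambda,c\rangle\ge0\ \forall c\in C\}$ has nonempty interior. A map $f$ is *$C$-convex* if $\langle\lambda,f\rangle$ is convex for all $\lambda\in C^*$.

Let $U\subset\mathbb R^d$ be open and convex, and let $f:U\times\mathbb R^m\to\mathbb R^n$. For $u\in U$ we study
$$(P_u)\qquad \text{Minimize } f(u,x)\quad\text{subject to } x\in\Gamma(u)$$
under the following assumptions.

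**(A1)** $\Gamma(u)=\{x\in\Gamma_0(u): g(u,x)\in-K\}$. Here $\Gamma_0:U\rightrightarrows\mathbb R^m$ has convex graph and nonempty compact values, $K\subset\mathbb R^l$ is a closed convex cone, and $g$ is $C^1$ and $K$-convex in $x$. For each $u$, some $x\in\Gamma_0(u)$ satisfies $g(u,x)\in-\operatorname{int}K$.

**(A2)** $f=f^0+f^1$, where $f^0$ is $C$-convex in $(u,x)$, and $f^1$ is $C^1$ and $C$-convex in $x$.

Omitting $g$ and $f^1$ gives the convex problems of [9, 19] with compact feasible sets, and no smoothness is then required. Taking $\Gamma_0$ constant and $f^0=0$ gives smooth convex programs, including linear programs with perturbed matrices.

Put $\Lambda(u)=f(u,\Gamma(u))$ and $\Lambda_+(u)=\Lambda(u)+C$. The first set is compact, and the second is closed and convex.

**Definition 2.1.** For $\Omega\subset\mathbb R^n$, the set of *efficient points* is
$$E(\Omega)=\{y\in\Omega:\ \Omega\cap(y-C)=\{y\}\}.$$
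For $\varepsilon>0$ let
$$W_\varepsilon=\{\lambda:\ |\lambda|=1,\ \langle\lambda,c\rangle\ge\varepsilon|c|\ \ \forall c\in C\}.$$
We denote by $E_\varepsilon(\Omega)$ the set of points that minimize $\langle\lambda,\cdot\rangle$ over $\Omega$ for some $\lambda\in W_\varepsilon$. Finally, $E(u)=E(\Lambda(u))$ and $E_\varepsilon(u)=E_\varepsilon(\Lambda(u))$.

For $C=\mathbb R^n_+$, the set $W_\varepsilon$ consists of the unit weights with all $\lambda_i\ge\varepsilon$. In general,
$$E_\varepsilon(\Omega+C)=E_\varepsilon(\Omega)\subset E(\Omega).$$
If $\Omega$ is closed and convex, then $\bigcup_{\varepsilon>0}E_\varepsilon(\Omega)$ is the set of *properly efficient* points, and it is dense in $E(\Omega)$ [7]. Every $y\in E(u)$ is a boundary point of $\Lambda_+(u)$, so it minimizes $\langle\lambda,\cdot\rangle$ over $\Lambda(u)$ for some unit vector $\lambda\in C^*$.

**Definition 2.2.** The *efficient solution set* is $S(u)=\{x\in\Gamma(u):f(u,x)\in E(u)\}$. A point $x\in\Gamma(u)$ belongs to $S_\varepsilon(u)$ if there is a unit vector $\lambda\in\operatorname{int}C^*$ with
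$$\langle\lambda,f(u,x)\rangle\le\langle\lambda,f(u,z)\rangle+\varepsilon|z-x|\qquad\forall z\in\Gamma(u).$$
This is a scalarized form of Loridan's *$\varepsilon$-quasi-efficiency* [10].

**Definition 2.3** [14]. A set $\Omega$ is *approximable* at $y\in\Omega$ if $(\Omega-y)/t$ converges in the Kuratowski-Painlevé sense as $t\downarrow0$. A multifunction $F$ is *proto-differentiable* at $(u,y)\in\operatorname{gph}F$ if its graph is approximable there. It is *semi-differentiable* at $(u,y)$ if the limit
$$F'_{u,y}(\zeta)=\lim_{t\downarrow0,\ \zeta'\to\zeta}\frac{F(u+t\zeta')-y}{t}$$
exists for every $\zeta$. In that case $F$ is proto-differentiable at $(u,y)$, with proto-derivative $F'_{u,y}$.

A single-valued map is *B-differentiable* if it is locally Lipschitz and has one-sided directional derivatives everywhere. Its difference quotients then converge also when the direction varies. Consequently, compositions of B-differentiable maps are B-differentiable.

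**Definition 2.4.** A *cell* in $\mathbb R^k$ is a set described, in some orthonormal basis, by
$$\alpha_i(x_1,\dots,x_{i-1})\le x_i\le\beta_i(x_1,\dots,x_{i-1}),\qquad i=1,\dots,k,$$
where the *bounds* $\alpha_i\le\beta_i$ are continuous real functions on $\mathbb R^{i-1}$. It is an *$L$-cell* if the bounds are $L$-Lipschitz. A *moving cell* is a multifunction $Q$ whose values are cells in one fixed basis, with bounds that are B-differentiable jointly in the parameter and the coordinates.

The bounds may coincide, so a cell may have empty interior. Writing $\operatorname{med}$ for the median of three numbers, we define a retraction $\pi$ of $\mathbb R^k$ onto the cell recursively by
$$\pi_i=\operatorname{med}\{\alpha_i(\pi_1,\dots,\pi_{i-1}),\ x_i,\ \beta_i(\pi_1,\dots,\pi_{i-1})\}.\tag{2.1}$$
For a moving cell, $\pi(u,x)$ is B-differentiable in $(u,x)$.

**Lemma 2.1.** *A finite union $F$ of moving cells $Q_\nu$, with retractions $\pi^\nu$, is semi-differentiable at every $(u,x)\in\operatorname{gph}F$. Moreover,*
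$$F'_{u,x}(\zeta)=\bigcup_{\nu:\ x\in Q_\nu(u)}\{\xi:\ (\pi^\nu)'(u,x;\zeta,\xi)=\xi\}.\tag{2.2}$$

*Proof.* Let $t_i\downarrow0$, $\zeta_i\to\zeta$, $\xi_i\to\xi$ and $x+t_i\xi_i\in F(u+t_i\zeta_i)$. Along a subsequence, one index $\nu$ satisfies
$$\pi^\nu(u+t_i\zeta_i,x+t_i\xi_i)=x+t_i\xi_i.$$
Hence $x\in Q_\nu(u)$ and $(\pi^\nu)'(u,x;\zeta,\xi)=\xi$.

Conversely, suppose that these two relations hold. For arbitrary $t_i\downarrow0$ and $\zeta_i\to\zeta$, the point
$$\pi^\nu(u+t_i\zeta_i,x+t_i\xi)=x+t_i\xi+o(t_i)$$
lies in $F(u+t_i\zeta_i)$. So the outer and inner limits both equal the right side of (2.2). ∎

The next lemma is a version of Gol'shtein's theorem on optimal values of convex programs (see [4, Section 4.3]).

**Lemma 2.2.** *Under* (A1) *and* (A2), *the maps $f$, $\Gamma$ and $\Lambda$ are locally Lipschitz. Let $\Psi:\mathbb R^j\times\mathbb R^m\times\mathbb R^n\to\mathbb R$ be convex, with $\Psi(q,x,y+c)\ge\Psi(q,x,y)$ for all $c\in C$. Then*
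$$V(u,q)=\min_{x\in\Gamma(u)}\Psi(q,x,f(u,x))$$
*is B-differentiable.*

*Proof.* Since $C^*$ spans $\mathbb R^n$ and finite convex functions are locally Lipschitz, so is $f$. The functions $u\mapsto\max_{x\in\Gamma_0(u)}\langle v,x\rangle$, $|v|\le1$, are concave and pointwise bounded. By [13, Theorem 10.6] they are locally equi-Lipschitz. Thus $\Gamma_0$ is locally Lipschitz.

Fix $(\hat u,\hat q)$. There are a compact neighborhood $U_0$ of $\hat u$, a closed ball $X\supset\Gamma_0(U_0)$, a number $\beta>0$ and points $x_u\in\Gamma_0(u)$ such that $g(u,x_u)+\beta\mathbb B\subset-K$ for $u\in U_0$. If $x\in\Gamma_0(u)$ and $\delta=\operatorname{dist}(g(u,x),-K)$, then convexity gives $(\beta x+\delta x_u)/(\beta+\delta)\in\Gamma(u)$. As $g$ is Lipschitz on $U_0\times X$, there is a constant $M$ such that, on this set,
$$\operatorname{dist}(x,\Gamma(u))\le M\big[\operatorname{dist}(x,\Gamma_0(u))+\operatorname{dist}(g(u,x),-K)\big].\tag{2.3}$$
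It follows that $\Gamma$, $\Lambda$ and $V$ are locally Lipschitz.

For $a=(a_1,a_2,a_3,a_4)$ near $0$ and a large constant $M'$, put
$$\begin{aligned}J(x,a)={}&\Psi\big(\hat q+a_2,\,x,\,f^0(\hat u+a_1,x)+f^1(\hat u,x)+a_3\big)\\&+M'\big[\operatorname{dist}(x,\Gamma_0(\hat u+a_1))+\operatorname{dist}(g(\hat u,x)+a_4,-K)\big].\end{aligned}$$
This function is finite and jointly convex. Hence $\vartheta(a)=\min_{x\in X}J(x,a)$ is convex. Fix a direction $(\zeta,\dot q)$ and set
$$a(x)=\big(\zeta,\ \dot q,\ \nabla_uf^1(\hat u,x)\zeta,\ \nabla_ug(\hat u,x)\zeta\big).$$
By (2.3) the penalty is exact, so
$$v(t):=V(\hat u+t\zeta,\hat q+t\dot q)=\min_{x\in X}J(x,ta(x))+o(t).$$

Choose $t_i\downarrow0$ realizing the lower limit of $(v(t)-v(0))/t$, such that the corresponding minimizers converge to some $\bar x$. Let $\bar a=a(\bar x)$. Then $J(\bar x,0)=\vartheta(0)=v(0)$ and $v(t_i)\ge\vartheta(t_i\bar a)+o(t_i)$. So the lower limit is at least $\vartheta'(0;\bar a)$.

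For small fixed $s>0$, let $x^s$ minimize $J(\cdot,s\bar a)$ on $X$. Testing with $\bar x+(t/s)(x^s-\bar x)$ and using convexity, we get
$$v(t)\le\vartheta(0)+\frac ts\big(\vartheta(s\bar a)-\vartheta(0)\big)+o(t).$$
Letting $t\downarrow0$ and then $s\downarrow0$ shows that the upper limit is at most $\vartheta'(0;\bar a)$. ∎

**Definition 2.5.** For a proper convex function $\psi$ on $\mathbb R^k$ and $r\ge0$, let
$$Z_r(\psi)=\{x:\ \psi(x)\le\psi(z)+r|z-x|\ \ \forall z\}=\{x:\ \partial\psi(x)\cap r\mathbb B\ne\emptyset\}.$$
These are the points of slope at most $r$, familiar from Ekeland's principle [6].

We need a standard property of the Pasch-Hausdorff envelope [15, Example 9.11].

**Lemma 2.3.** *Let $\psi$ be proper and convex, and suppose that the minimum in $\varphi(x)=\min_z\{\psi(z)+|x-z|\}$ is always attained. Then $Z_r(\varphi)=Z_r(\psi)$ for $0\le r<1$.*

*Proof.* If $x\in Z_r(\psi)$, then for all $x'$,
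$$\varphi(x')\ge\psi(x)-r|x'-x|\ge\varphi(x)-r|x'-x|.$$
Conversely, let $x\in Z_r(\varphi)$ and let $z$ attain the minimum for $x$. Then
$$\varphi(x)-r|z-x|\le\varphi(z)\le\psi(z)=\varphi(x)-|z-x|.$$
Hence $z=x$ and $\psi(x)=\varphi(x)$. Since $\psi\ge\varphi$, we get $x\in Z_r(\psi)$. ∎

Let $\mathcal F_k$ be the set of convex functions $\varphi:\mathbb R^k\to\mathbb R$ for which $\varphi-|\cdot|$ is bounded. Such functions are $1$-Lipschitz. We give $\mathcal F_k$ the uniform distance $\|\varphi-\tilde\varphi\|_\infty$. The case $\mathbb R^0=\{0\}$ is allowed.

**Definition 2.6.** A *test function* is a Lipschitz convex function $h:\mathbb R^j\times\mathbb R^k\to\mathbb R$, with any $j\ge0$, such that $|x|+h(0,x)\to\infty$ as $|x|\to\infty$.

A family $(\varphi_p)$ in $\mathcal F_k$, indexed by an open subset of a Euclidean space, is *admissible* if $p\mapsto\varphi_p$ is locally Lipschitz and
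$$(p,q)\mapsto\min_x\{\varphi_p(x)+h(q,x)\}$$
is B-differentiable for every test function $h$.

A map $\Phi$ from $\mathcal F_k\times\mathbb R^j$ to a Euclidean space is *regular* if it is globally Lipschitz and $(p,q)\mapsto\Phi(\varphi_p,q)$ is B-differentiable for every admissible family.

Regular maps remain regular when they are paired, substituted into the Euclidean argument of one another, or composed with Lipschitz B-differentiable maps. We shall also make two substitutions in the function argument.

For each unit vector $e\in\mathbb R^k$ fix a linear isometry $A_e:\mathbb R^{k-1}\to e^\perp$. For $0<\rho<1$, $o\in\mathbb R^k$, $\omega\in\mathbb R$ and $|v|<1/2$, define the *penalized slice* and the *tilt* of $\varphi\in\mathcal F_k$ by
$$\Sigma_{e,\rho}(\varphi,o,\omega)(z)=\frac{\varphi(o+A_ez)+\rho\max\{|z|,\omega\}}{1+\rho},$$
$$(\Theta_v\varphi)(x)=\min_z\{2\varphi(z)-2\langle v,z\rangle+|x-z|\}.$$
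These functions belong to $\mathcal F_{k-1}$ and $\mathcal F_k$, respectively.

**Lemma 2.4.** *Fix $e$, $\rho$ and $v$. If $\Phi$ is regular on $\mathcal F_{k-1}\times\mathbb R^j$, then $\Phi(\Sigma_{e,\rho}(\varphi,o,\omega),q)$ is regular in $(\varphi,o,\omega,q)$. If $\Phi$ is regular on $\mathcal F_k\times\mathbb R^j$, then so is $\Phi(\Theta_v\varphi,q)$.*

*Proof.* Both substitutions are Lipschitz. It suffices to show that they send admissible families to admissible families, where $(o,\omega)$ is added to the index in the first case.

Let $h$ be a test function on $\mathbb R^j\times\mathbb R^{k-1}$. With $z=A_e^T(x-o)$, set
$$\tilde h(o,\omega,q,x)=|\langle e,x-o\rangle|+\rho\max\{|z|,\omega\}+(1+\rho)h(q,z).$$
This function is Lipschitz and convex. At $(o,\omega,q)=0$ we have
$$|x|+\tilde h\ge|\langle e,x\rangle|+(1+\rho)(|z|+h(0,z)),$$
so $\tilde h$ is a test function. Since $\varphi$ is $1$-Lipschitz,
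$$(1+\rho)\min_z\{\Sigma_{e,\rho}(\varphi,o,\omega)(z)+h(q,z)\}=\min_x\{\varphi(x)+\tilde h(o,\omega,q,x)\}.$$
This proves the first assertion.

Now let $h$ be a test function on $\mathbb R^j\times\mathbb R^k$, and set
$$\tilde h(q,z)=-\langle v,z\rangle+\tfrac12\min_x\{|x-z|+h(q,x)\}.$$
This function is convex and Lipschitz, with constant at most $|v|+\frac12<1$ in $z$. It is therefore a test function. The identity
$$\min_x\{\Theta_v\varphi(x)+h(q,x)\}=2\min_z\{\varphi(z)+\tilde h(q,z)\}$$
gives the second assertion. ∎

We record how slices will be used. Let $z\in Z_{\rho/4}(\Sigma_{e,\rho}(\varphi,o,\omega))$ and $x=o+A_ez$. As $(1+\rho)\rho/4\le\rho/2$, every $x'\in o+e^\perp$ satisfies
$$\varphi(x)+\rho\max\{|x-o|,\omega\}\le\varphi(x')+\rho\max\{|x'-o|,\omega\}+\tfrac\rho2|x-x'|.\tag{2.4}$$
In particular,
$$\varphi(x)\le\varphi(x')+\tfrac32\rho|x-x'|\qquad\forall x'\in x+e^\perp.\tag{2.5}$$

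## 3. COVERING THE POINTS OF SMALL SLOPE BY CELLS

We argue by induction on the dimension. The first lemma passes from small slope within a hyperplane to small slope in the whole space.

**Lemma 3.1.** *Let $\varphi\in\mathcal F_k$, $x\in\mathbb R^k$, $|e|=1$ and $\gamma,\theta>0$. Assume the following:*

(i) *$\varphi(x)\le\varphi(x')+\gamma|x'-x|$ for all $x'\in x+e^\perp$;*

(ii) *there are points $a^+,a^-\ne x$ with*
$$\pm\langle e,a^\pm-x\rangle\ge\theta|a^\pm-x|,\qquad\varphi(a^\pm)\le\varphi(x)+\gamma|a^\pm-x|.$$

*Then $x\in Z_{3\gamma/\theta}(\varphi)$.*

*Proof.* By (i) and the chain rule for subdifferentials, there is $v=\alpha e+v'\in\partial\varphi(x)$ with $v'\perp e$ and $|v'|\le\gamma$. The subgradient inequality and (ii) give
$$\alpha\langle e,a^\pm-x\rangle\le2\gamma|a^\pm-x|.$$
Choosing the sign to be that of $\alpha$, we get $|\alpha|\le2\gamma/\theta$. Since $\theta\le1$, it follows that $|v|\le3\gamma/\theta$. ∎

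Next we show that a Steiner-type point is the midpoint of a nearly flat segment.

**Lemma 3.2.** *Let $k\ge1$ and $0<\eta<1$. There is a regular map $c:\mathcal F_k\to\mathbb R^k$ such that, for each $\varphi$, some $w\in\mathbb R^k$ satisfies*
$$\varphi(c(\varphi)\pm w)\le\min\varphi+\eta|w|.\tag{3.1}$$

*Proof.* Put $\delta=\eta/(4k)$. The conjugate $\varphi^*$ is finite on $\mathbb B$, hence Lipschitz on $\delta\mathbb B$. Let $v$ be a random vector uniformly distributed in $\delta\mathbb B$. Put $Y=\nabla\varphi^*(v)$, which is defined almost surely, and $c=\mathbb EY$. By the divergence theorem,
$$c(\varphi)=\frac k\delta\int_{|\xi|=1}\varphi^*(\delta\xi)\,\xi\,d\mu(\xi),$$
where $\mu$ is the uniform probability measure on the sphere. Each value $\varphi^*(\delta\xi)$ is $1$-Lipschitz in $\varphi$. It is also regular, because $-\langle\delta\xi,\cdot\rangle$ is a test function. By dominated convergence, $c$ is regular.

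We have $\varphi(Y)=\langle v,Y\rangle-\varphi^*(v)$, $\mathbb Ev=0$ and $\mathbb E\varphi^*(v)\ge\varphi^*(0)=-\min\varphi$. Therefore
$$\mathbb E\varphi(Y)-\min\varphi\le\mathbb E\langle v,Y-c\rangle\le\delta\,\mathbb E|Y-c|.$$
Choose $i$ with $\mathbb E|Y_i-c_i|\ge\mathbb E|Y-c|/k$, and set
$$\sigma=\operatorname{sign}(Y_i-c_i),\qquad \tau=\tfrac12(\sigma-\mathbb E\sigma),\qquad w=\mathbb E[\tau Y].$$
Then $w_i=\frac12\mathbb E|Y_i-c_i|$, so $\mathbb E|Y-c|\le2k|w|$. The weights $1\pm\tau$ lie in $[0,2]$ and have mean $1$, and $c\pm w=\mathbb E[(1\pm\tau)Y]$. Jensen's inequality yields
$$\varphi(c\pm w)-\min\varphi\le2\big(\mathbb E\varphi(Y)-\min\varphi\big)\le4k\delta|w|=\eta|w|.\qquad∎$$

The following lemma provides the points between which the cells will be placed.

**Lemma 3.3.** *Let $k\ge0$ and $0<R<1$. There is a regular map $s_{k,R}:\mathcal F_k\to\mathbb R^k$ with $s_{k,R}(\varphi)\in Z_R(\varphi)$ for all $\varphi$.*

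*Proof.* The case $k=0$ is trivial. Let $k\ge1$ and assume the result in dimension $k-1$. Let $e_1,\dots,e_k$ be the standard basis, and put
$$\rho_i=R(42k)^{i-k-1}\quad(1\le i\le k+1),\qquad\eta=\frac{\rho_1}{4k}.$$
Starting from the point $x^0=c=c(\varphi)$ of Lemma 3.2, define
$$x^i=x^{i-1}+A_{e_i}\,s_{k-1,\rho_i/4}\big(\Sigma_{e_i,\rho_i}(\varphi,x^{i-1},0)\big),\qquad i=1,\dots,k.$$
By Lemma 2.4, $s_{k,R}(\varphi):=x^k$ is regular. Taking $x'=o=x^{i-1}$ in (2.4) gives
$$\varphi(x^i)+\tfrac12\rho_i|x^i-x^{i-1}|\le\varphi(x^{i-1}).\tag{3.2}$$
Let $w$ be as in (3.1). By convexity, $\varphi(c)\le\min\varphi+\eta|w|$. Summing (3.2), we obtain
$$|x^i-c|\le\frac{2\eta|w|}{\rho_1}=\frac{|w|}{2k}\qquad\text{for all }i.$$

If $w=0$, then $x^k=c$ minimizes $\varphi$. Otherwise, after replacing $w$ by $-w$ if necessary, there is an index $i$ with $w_i\ge|w|/k$. The points $a^\pm=c\pm w$ satisfy
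$$\pm\langle e_i,a^\pm-x^i\rangle\ge\frac{|w|}{2k},\qquad\frac{|w|}2\le|a^\pm-x^i|\le\frac{3|w|}2,$$
and, by (3.1),
$$\varphi(a^\pm)-\varphi(x^i)\le2\eta|a^\pm-x^i|.$$
In view of (2.5), Lemma 3.1 applies with $\gamma=\frac32\rho_i$ and $\theta=1/(3k)$. Hence
$$x^i\in Z_{14k\rho_i}(\varphi)=Z_{\rho_{i+1}/3}(\varphi).$$
Finally, (3.2) forces $x^j=x^{j-1}$ whenever $x^{j-1}\in Z_{\rho_j/3}(\varphi)$. The later steps therefore leave $x^i$ fixed, and $x^k=x^i\in Z_R(\varphi)$. ∎

We can now prove the covering theorem.

**Theorem 3.1.** *Let $k\ge0$ and $0<R<1$. There are a number $r\in(0,R/2]$ and finitely many maps $Q_1,\dots,Q_N$ from $\mathcal F_k$ to the cells of $\mathbb R^k$, each with a fixed basis and with regular bounds, such that*
$$Z_r(\varphi)\subset Q_1(\varphi)\cup\dots\cup Q_N(\varphi)\subset Z_R(\varphi)\qquad\forall\varphi\in\mathcal F_k.\tag{3.3}$$
*Moreover, for a constant $L=L(k,R)$, every $Q_\nu(\varphi)$ is an $L$-cell and*
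$$d_H(Q_\nu(\varphi),Q_\nu(\tilde\varphi))\le L\|\varphi-\tilde\varphi\|_\infty.\tag{3.4}$$
*For every admissible family, $p\mapsto Q_\nu(\varphi_p)$ is a moving cell.*

*Proof.* Regular bounds make the retraction (2.1) regular, and this implies all the assertions after (3.3). We prove (3.3) by induction. For $k=0$ take the cell $\{0\}$. For $k\ge1$ put
$$\kappa=\frac1{8k},\qquad\rho=\frac{\kappa R}{270},\qquad\sigma=\frac\rho{16}.$$
Let $\tilde r$ and $\tilde Q_1,\dots,\tilde Q_{\tilde N}$ be given by the theorem for the pair $(k-1,\rho/4)$. Set $r=\min\{\tilde r,\sigma/(4k)\}$. Fix a finite set $\mathcal N=-\mathcal N$ of unit vectors such that every unit vector is within distance $\kappa$ of $\mathcal N$.

*Step 1: construction of the cells.* For $\xi\in\{\pm e_1,\dots,\pm e_k\}$ define the *anchor*
$$a_\xi(\varphi)=s_{k,\sigma/(2k)}(\Theta_{\sigma\xi}\varphi).$$
It is regular by Lemmas 2.4 and 3.3. By Lemma 2.3 there is a subgradient
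$$v_\xi\in\partial\varphi(a_\xi)\quad\text{with}\quad|v_\xi-\sigma\xi|\le\frac{\sigma}{4k}.\tag{3.5}$$
In particular, all anchors lie in $Z_{\rho/8}(\varphi)$.

Take an ordered pair of anchors $a,b$, possibly equal, a vector $e\in\mathcal N$ and an index $\nu\le\tilde N$. Put
$$\Delta=\langle e,b-a\rangle,\qquad\ell=\tfrac14\max\{0,\ 3\Delta-\kappa|b-a|\},\qquad\varphi^\tau=\Sigma_{e,\rho}(\varphi,\,a+\tau e,\,\tau/\kappa),$$
where $\tau\in\mathbb R$, and define
$$Q(\varphi)=\{a+\tau e+A_ez:\ 0\le\tau\le\ell,\ z\in\tilde Q_\nu(\varphi^\tau)\}.\tag{3.6}$$
Use the basis formed by $e$ and the image under $A_e$ of the basis of $\tilde Q_\nu$. In these coordinates, $Q(\varphi)$ is the cell with bounds $\alpha_1=a_1$, $\beta_1=a_1+\ell$ and
$$\alpha_{i+1}=a_{i+1}+\tilde\alpha_i\big(\varphi^{x_1-a_1};\,x_2-a_2,\dots,x_i-a_i\big),$$
with the analogous formula for $\beta_{i+1}$. Here $\tilde\alpha_i,\tilde\beta_i$ are the bounds of $\tilde Q_\nu$. The new bounds are regular by Lemma 2.4. There are $(2k)^2|\mathcal N|\tilde N$ cells of the form (3.6), and we show that they satisfy (3.3).

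*Step 2: every point of $Z_r(\varphi)$ lies between two anchors.* Let $x\in Z_r(\varphi)$. We claim that there are anchors $a,b$ and a vector $e\in\mathcal N$ with
$$\langle e,x-a\rangle\ge\kappa|x-a|,\qquad\langle e,b-x\rangle\ge\kappa|b-x|.\tag{3.7}$$
If $x$ is an anchor, take $a=b=x$. Suppose that it is not. Since $\partial\varphi(x)$ contains a vector of norm at most $\sigma/(4k)$, the monotonicity of $\partial\varphi$ and (3.5) give
$$\langle\xi,a_\xi-x\rangle\ge-\frac1{2k}|a_\xi-x|\qquad\text{for all }\xi.\tag{3.8}$$
Take any anchor $a$, and let $\hat a=(a-x)/|a-x|$. Some $\xi$ satisfies $\langle\xi,\hat a\rangle\le-1/k$. Let $b=a_\xi$ and $\hat b=(b-x)/|b-x|$. By (3.8), $|\hat b-\hat a|\ge1/(2k)$. The unit vector $e^*=(\hat b-\hat a)/|\hat b-\hat a|$ therefore satisfies
$$\langle e^*,\hat b\rangle=-\langle e^*,\hat a\rangle=\tfrac12|\hat b-\hat a|\ge2\kappa.$$
Any $e\in\mathcal N$ with $|e-e^*|\le\kappa$ gives (3.7).

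*Step 3: the first inclusion in* (3.3). Let $x,a,b,e$ be as in Step 2, and write $x=a+\tau e+A_ez$. Condition (3.7) is unchanged when $(a,b,e)$ is replaced by $(b,a,-e)$. We may thus assume $0\le\tau\le\Delta/2$.

Adding the inequalities (3.7) gives $\Delta\ge\kappa|b-a|$, whence $\ell\ge\Delta/2\ge\tau$. Also $|z|\le|x-a|\le\tau/\kappa$, so $z$ minimizes the penalty $\max\{|\cdot|,\tau/\kappa\}$. As $x\in Z_r(\varphi)$, it follows that $z\in Z_r(\varphi^\tau)$. By the induction hypothesis, $z\in\tilde Q_\nu(\varphi^\tau)$ for some $\nu$. Thus $x$ lies in one of the cells (3.6).

*Step 4: the second inclusion in* (3.3). Let $x=a+\tau e+A_ez$ be any point of a cell (3.6). Put
$$o=a+\tau e,\qquad\omega=\tau/\kappa,\qquad\delta=|x-o|.$$
Since $z\in Z_{\rho/4}(\varphi^\tau)$, the inequalities (2.4) and (2.5) hold.

If $\tau=0$, let $x'=a$. If $\tau>0$, then $\ell>0$, so
$$\kappa|b-a|<3\Delta,\qquad\tau\le\tfrac34\Delta,\tag{3.9}$$
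and we let $x'=a+(\tau/\Delta)(b-a)$. In both cases $x'\in o+e^\perp$ and $|x'-o|\le|x'-a|\le3\omega$. Using first convexity and $b\in Z_{\rho/8}(\varphi)$, and then $a\in Z_{\rho/8}(\varphi)$, we get
$$\varphi(x')\le\varphi(a)+\tfrac38\rho\omega\le\varphi(x)+\tfrac18\rho(\delta+\omega)+\tfrac38\rho\omega.$$
Insert this into (2.4) and divide by $\rho$:
$$\delta\le\tfrac18(\delta+\omega)+\tfrac38\omega+3\omega+\tfrac12(\delta+3\omega)=\tfrac58\delta+5\omega.$$
Hence $\delta\le14\omega$, and so
$$|x-a|\le15\tau/\kappa.\tag{3.10}$$

If $\tau=0$, this gives $x=a\in Z_R(\varphi)$. If $\tau>0$, then (3.9) and (3.10) give $|b-x|\le15\Delta/\kappa$. Consequently $x\ne a,b$, and
$$\langle e,x-a\rangle=\tau\ge\frac\kappa{15}|x-a|,\qquad\langle e,b-x\rangle\ge\frac\Delta4\ge\frac\kappa{60}|b-x|.$$
By (2.5), and since $a,b\in Z_{\rho/8}(\varphi)$, Lemma 3.1 applies with $a^-=a$, $a^+=b$, $\gamma=\frac32\rho$ and $\theta=\kappa/60$. We conclude that $x\in Z_{270\rho/\kappa}(\varphi)=Z_R(\varphi)$. ∎

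## 4. PROTO-DIFFERENTIABILITY OF THE ENLARGED SOLUTION MAP AND TRIMMED FRONTIER MAP

From now on, $r_k\le1/4$, $N_k$ and $L_k$ denote the constants of Theorem 3.1 for $R=1/2$. If $h$ is a test function, we write
$$\bar h(q,x)=\min_z\{|z-x|+h(q,z)\}.$$
This function is finite, convex, and $1$-Lipschitz in $x$.

**Lemma 4.1.** *Assume* (A1) *and* (A2). *Let $\lambda\in C^*$, $\varepsilon>0$ and $\psi_u=\langle\lambda,f(u,\cdot)\rangle+\iota_{\Gamma(u)}$. There are $N_m$ locally Lipschitz moving $L_m$-cells $Q_\nu$ such that*
$$Z_{r_m\varepsilon}(\psi_u)\subset\bigcup_\nu Q_\nu(u)\subset Z_{\varepsilon/2}(\psi_u)\qquad\forall u\in U.$$

*Proof.* Put $\varphi_u(x)=\min_z\{\varepsilon^{-1}\psi_u(z)+|x-z|\}$. Since $\Gamma(u)$ is compact, $\varphi_u\in\mathcal F_m$. The map $u\mapsto\varphi_u$ is locally Lipschitz because $f$ and $\Gamma$ are. Lemma 2.2, applied to
$$\Psi(q,x,y)=\varepsilon^{-1}\langle\lambda,y\rangle+\bar h(q,x),$$
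shows that $(\varphi_u)$ is admissible. It remains to use Theorem 3.1 and Lemma 2.3. ∎

We begin with the efficient solution map.

**Theorem 4.1.** *Let $\varepsilon>0$. Assume the following:*

(i) (A1) *and* (A2) *hold;*

(ii) *there is $M>0$ such that $f(u,\cdot)$ is $M$-Lipschitz on $\Gamma(u)$ for all $u\in U$.*

*Then there is a locally Lipschitz multifunction $H_\varepsilon:U\rightrightarrows\mathbb R^m$, semi-differentiable at every point of its graph, with*
$$S(u)\subset H_\varepsilon(u)\subset S_\varepsilon(u)\qquad\forall u\in U.$$
*Moreover, $H_\varepsilon$ is a union of at most $N(1+M/\varepsilon)^{n-1}$ moving $L_m$-cells, where $N$ depends only on $m$ and $n$.*

By Lemma 2.2, condition (ii) is automatic on relatively compact subsets of $U$.

*Proof.* Choose a maximal $(r_m\varepsilon/M)$-separated set $\{\lambda^i\}$ of unit vectors in $\operatorname{int}C^*$. Its cardinality is at most a constant $N'(m,n)$ times $(1+M/\varepsilon)^{n-1}$. Let $H_\varepsilon$ be the union of the cells that Lemma 4.1 provides for these weights. Then $H_\varepsilon$ is locally Lipschitz, $H_\varepsilon(u)\subset S_\varepsilon(u)$, and Lemma 2.1 gives semi-differentiability.

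Let $x\in S(u)$. It minimizes $\langle\lambda,f(u,\cdot)\rangle$ over $\Gamma(u)$ for some unit vector $\lambda\in C^*$. Some $\lambda^i$ satisfies $|\lambda^i-\lambda|\le r_m\varepsilon/M$. By (ii),
$$\langle\lambda^i,f(u,x)\rangle\le\langle\lambda^i,f(u,z)\rangle+r_m\varepsilon|z-x|\qquad\forall z\in\Gamma(u).$$
Lemma 4.1 now gives $x\in H_\varepsilon(u)$. ∎

For the frontier no approximate notion of efficiency is needed: every point of the multifunction below is efficient.

**Theorem 4.2.** *Assume* (A1) *and* (A2), *and let $0<\varepsilon\le1/2$ be such that $W_{2\varepsilon}\ne\emptyset$. Then there is a locally Lipschitz multifunction $G_\varepsilon:U\rightrightarrows\mathbb R^n$, semi-differentiable at every point of its graph, with*
$$E_{2\varepsilon}(u)\subset G_\varepsilon(u)\subset E_\varepsilon(u)\subset E(u)\qquad\forall u\in U.\tag{4.1}$$
*Moreover, $G_\varepsilon$ is a union of at most $N\varepsilon^{1-n}$ moving $L_n$-cells, where $N$ depends only on $n$. For fixed $C$ and $\varepsilon$, the set $G_\varepsilon(u)$ depends only on $\Lambda(u)$, and*
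$$d_H(G_\varepsilon(u),G_\varepsilon(u'))\le\frac{2L_n}{\varepsilon}\,d_H(\Lambda(u),\Lambda(u'))\qquad\forall u,u'\in U.\tag{4.2}$$

*Proof.* Choose a maximal $(r_n\varepsilon/2)$-separated set $\{\lambda^i\}\subset W_{2\varepsilon}$. Its cardinality is at most a constant $N'(n)$ times $\varepsilon^{1-n}$. Define
$$\varphi^i_u(y)=\min_{w\in\Lambda_+(u)}\{\varepsilon^{-1}\langle\lambda^i,w\rangle+|y-w|\}.$$
This function is convex. Since $\varepsilon^{-1}\langle\lambda^i,c\rangle\ge2|c|$ for $c\in C$, the minimum is attained in the compact set $\Lambda(u)$. Hence $\varphi^i_u\in\mathcal F_n$ and
$$\|\varphi^i_u-\varphi^i_{u'}\|_\infty\le\frac2\varepsilon\,d_H(\Lambda(u),\Lambda(u')).\tag{4.3}$$
For a test function $h$, the convex function
$$\Psi(q,x,y)=\varepsilon^{-1}\langle\lambda^i,y\rangle+\bar h(q,y)$$
does not decrease when an element of $C$ is added to $y$. By Lemma 2.2, the family $(\varphi^i_u)_{u\in U}$ is admissible.

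Using the cells of Theorem 3.1 for $k=n$ and $R=1/2$, put
$$G_\varepsilon(u)=\bigcup_{i,\nu}Q_\nu(\varphi^i_u).$$
Lemma 2.1 gives semi-differentiability. The estimate (4.2) follows from (3.4) and (4.3), and it shows that $G_\varepsilon$ is locally Lipschitz.

It remains to verify (4.1). By Lemma 2.3, for $0\le\rho<1$ the set $Z_\rho(\varphi^i_u)$ consists of the points that minimize $\langle\mu,\cdot\rangle$ over $\Lambda_+(u)$ for some $\mu$ with $|\mu-\lambda^i|\le\rho\varepsilon$. The first inclusion in (3.3) therefore gives
$$\operatorname*{argmin}_{\Lambda_+(u)}\langle\mu,\cdot\rangle\subset G_\varepsilon(u)\qquad\text{whenever }\operatorname{dist}(\mu,W_{2\varepsilon})\le r_n\varepsilon/2.\tag{4.4}$$
In particular, $E_{2\varepsilon}(u)\subset G_\varepsilon(u)$.

If $|\mu-\lambda^i|\le\varepsilon/2$, then $0<|\mu|\le3/2$ and $\langle\mu,c\rangle\ge\frac32\varepsilon|c|$ on $C$. Thus $\mu/|\mu|\in W_\varepsilon$, and the second inclusion in (3.3) gives $G_\varepsilon(u)\subset E_\varepsilon(u)$. ∎

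For a nonconvex $C^1$ objective we consider Kuhn-Tucker points. For $\varepsilon\ge0$, let $KT_\varepsilon(u)$ be the set of $x\in\Gamma(u)$ for which some unit vector $\lambda\in C^*$ satisfies
$$\langle\nabla_xf(u,x)^T\lambda,\ z-x\rangle\ge-\varepsilon|z-x|\qquad\forall z\in\Gamma(u).$$

**Theorem 4.3.** *Let $\varepsilon>0$. Assume that* (A1) *holds and that $f$ is $C^1$. Then there is a multifunction $F:U\rightrightarrows\mathbb R^m$, proto-differentiable at every point of its graph, with*
$$KT_0(u)\subset F(u)\subset KT_\varepsilon(u)\qquad\forall u\in U.$$

*Proof.* The set $U$ is a locally finite union of closed cubes. A locally finite union of closed, everywhere approximable sets is everywhere approximable. So it suffices to construct a compact graph over one cube $P\subset U$.

The vectors $\nabla_xf(u,x)^T\lambda$ with $u\in P$, $x\in\Gamma(u)$ and $|\lambda|=1$ form a bounded set. Choose a finite $r_m\varepsilon$-net $\{v^i\}$ for it. Lemma 4.1, applied to the scalar objective $\langle v^i,x\rangle$, gives moving cells $Q_{i\nu}$. Let $\pi^{i\nu}$ be their retractions.

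Let $J=\prod_j[p_j,p_j']$ be a cube in the coordinates of $Q_{i\nu}$. Then $\pi^{i\nu}(u,J)$ is a moving cell, with bounds $\operatorname{med}\{\alpha_j,p_j,\beta_j\}$ and $\operatorname{med}\{\alpha_j,p_j',\beta_j\}$. It contains $Q_{i\nu}(u)\cap J$. Hence the graph of $Q_{i\nu}$ over $P$ is a finite union of compact pieces
$$\{(u,x):\ u\in P',\ x\in\pi^{i\nu}(u,J)\},$$
where $P'\subset P$ and $J$ are small closed cubes. We take the cubes so small that $\nabla_xf$ varies by at most $\varepsilon/4$ on each piece. Each piece is everywhere approximable, by Lemma 2.1 and because every tangent direction to $P'$ is a feasible direction.

Keep a piece of $Q_{i\nu}$ if, at one of its points,
$$|\nabla_xf(u,x)^T\lambda-v^i|\le r_m\varepsilon$$
for some unit vector $\lambda\in C^*$. By Lemma 4.1, every point of the graph of $KT_0$ over $P$ lies in a piece that is kept. On such a piece, $|\nabla_xf^T\lambda-v^i|\le\varepsilon/2$ throughout. By Lemma 4.1 again, the piece lies in the graph of $KT_\varepsilon$. The union of the kept pieces is the required graph. ∎

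The next example shows that $H_\varepsilon$ cannot be replaced by $S$, and that $G_\varepsilon$ cannot be replaced by $E$ or $E_\varepsilon$.

**Example 4.1.** Let $C=\mathbb R^2_+$, $U=(-1,1)$, $\Gamma(u)=[-2,2]$ and
$$f(u,x)=\big(x,\ \tfrac12x^2+\chi(x-u)\big),\qquad\chi(w)=\int_0^wt\,(2+\sin\log|t|)\,dt.$$
Since $\chi''\ge2-\sqrt2$ away from $0$, the map $f$ is $C^1$ and jointly $C$-convex.

Fix $\tau\in[0,1)$. For $u$ near $-\tau$, the minimizer for the weight $(\tau,1)$ is $b_\tau(u)=u+w$, where
$$w\,(3+\sin\log|w|)=-(u+\tau).$$
The function $b_\tau$ is Lipschitz, and its right difference quotients at $-\tau$ oscillate between $1/2$ and $3/4$. Hence $\{(u,x):x\le b_\tau(u)\}$ is not approximable at $(-\tau,-\tau)$.

Near that point, the inequality $x\le b_\tau(u)$ describes $S(u)$ if $\tau=0$. If $\tau>0$, it describes the points with $f(u,x)\in E_\varepsilon(u)$, where $\varepsilon=\tau/\sqrt{1+\tau^2}$. The map $(u,x)\mapsto(u,f(u,x))$ is a $C^1$ embedding. Therefore each of $S$, $E$ and $E_\varepsilon$, $0<\varepsilon<1/\sqrt2$, fails to be proto-differentiable at some point.

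With the second objective alone, $S(u)=\{b_0(u)\}$ near $0$. This shows why the solution map has to be enlarged rather than trimmed.

The order $1/\varepsilon$ in (4.2) cannot be improved, and convexity is essential in Theorem 4.2.

**Example 4.2.** Let $C=\mathbb R^2_+$, $U=\mathbb R$, $\Gamma(u)=[0,1]$ and $f(u,x)=(x,-ux)$. For small $\varepsilon$, define $\tau>0$ by $\tau/\sqrt{1+\tau^2}=2\varepsilon$. Every $G$ with $E_{2\varepsilon}\subset G\subset E$ has $G(0)=\{0\}$ and $G(\tau)=\Lambda(\tau)$. Thus
$$d_H(G(0),G(\tau))=\frac{\tau}{2\varepsilon},\qquad d_H(\Lambda(0),\Lambda(\tau))\le\tau.$$

If instead $\Gamma(u)=\{0\}\cup\{2^{-i}:i\ge1\}$ and $f(u,x)=(x,-x)$, then $E_{2\varepsilon}=E=\Lambda$ for small $\varepsilon$. This multifunction is not proto-differentiable at $(u,0)$.

## 5. APPROXIMATION FOR THE PROTO-DERIVATIVE OF THE TRIMMED FRONTIER MAP

Formula (2.2) expresses the proto-derivative of $G_\varepsilon$ through its cells. We now estimate it through the linearized problem. The outer approximation in [9, Theorem 4.2] consists of weakly efficient points. Here both approximations consist of properly efficient points, and the gap between them closes as $\varepsilon\downarrow0$.

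**Theorem 5.1.** *Under the assumptions of Theorem 4.2, let $\hat u\in U$ and $\hat y\in G_\varepsilon(\hat u)$. Then $\Lambda_+$ is semi-differentiable at $(\hat u,\hat y)$. For every $\zeta\in\mathbb R^d$, the set $A=(\Lambda_+)'_{\hat u,\hat y}(\zeta)$ satisfies*
$$E_{2\varepsilon}(A)\subset(G_\varepsilon)'_{\hat u,\hat y}(\zeta)\subset E_\varepsilon(A).\tag{5.1}$$
*Moreover, every properly efficient point $\hat y$ of $\Lambda_+(\hat u)$ belongs to $G_\varepsilon(\hat u)$ for all small $\varepsilon$, and*
$$\lim_{\varepsilon\downarrow0}\,(G_\varepsilon)'_{\hat u,\hat y}(\zeta)=\operatorname{cl}E(A)\tag{5.2}$$
*in the Kuratowski-Painlevé sense.*

*Proof.* Lemma 2.2 with $\Psi(q,x,y)=\operatorname{dist}(q-y,C)$ shows that $\delta(u,q)=\operatorname{dist}(q,\Lambda_+(u))$ is B-differentiable. For every $\eta$, as $t\downarrow0$ and $\zeta'\to\zeta$,
$$\operatorname{dist}\Big(\eta,\frac{\Lambda_+(\hat u+t\zeta')-\hat y}{t}\Big)=\frac{\delta(\hat u+t\zeta',\hat y+t\eta)}{t}\longrightarrow\delta'(\hat u,\hat y;\zeta,\eta).$$
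Hence $\Lambda_+$ is semi-differentiable, and $A$ is nonempty, closed and convex. Fix $t_i\downarrow0$ and put $A_i=(\Lambda_+(\hat u+t_i\zeta)-\hat y)/t_i$, so that $A_i\to A$.

Let $\eta$ minimize $\langle\lambda,\cdot\rangle$ over $A$, with $\lambda\in W_{2\varepsilon}$. Then $\eta$ is the projection of $\eta-\lambda$ onto $A$. The projections $\eta_i$ of $\eta-\lambda$ onto $A_i$ converge to $\eta$ [15, Proposition 4.9]. Each $\eta_i$ minimizes $\langle\mu_i,\cdot\rangle$ over $A_i$, where $\mu_i=\lambda+\eta_i-\eta\to\lambda$. By (4.4),
$$\hat y+t_i\eta_i\in G_\varepsilon(\hat u+t_i\zeta)\qquad\text{for large }i.$$
This proves the first inclusion in (5.1).

Now let $\eta\in(G_\varepsilon)'_{\hat u,\hat y}(\zeta)$. By semi-differentiability and (4.1), there are $\eta_i\to\eta$ and $\lambda_i\in W_\varepsilon$ such that $\eta_i$ minimizes $\langle\lambda_i,\cdot\rangle$ over $A_i$. We may assume $\lambda_i\to\lambda\in W_\varepsilon$. Every point of $A$ is a limit of points of $A_i$, so $\eta$ minimizes $\langle\lambda,\cdot\rangle$ over $A$. This proves the second inclusion.

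Finally, a properly efficient $\hat y$ lies in $E_{2\varepsilon}(\hat u)\subset G_\varepsilon(\hat u)$ for small $\varepsilon$. As $\varepsilon\downarrow0$, the sets $E_\varepsilon(A)$ increase to a dense subset of $E(A)$. Thus (5.2) follows from (5.1). ∎

**Remark 5.1.** Suppose that $\hat y\in E(\hat u)$ is normally efficient. This means that every unit vector $\lambda$ for which $\hat y$ minimizes $\langle\lambda,\cdot\rangle$ over $\Lambda_+(\hat u)$ lies in $\operatorname{int}C^*$. By compactness and the continuity of $\Lambda$, the supporting unit weights of all efficient points $(u,y)$ near $(\hat u,\hat y)$ then lie in one set $W_{2\varepsilon}$.

So $E$ and $G_\varepsilon$ have the same graph near $(\hat u,\hat y)$ for all small $\varepsilon$. By Theorems 4.2 and 5.1, $E$ is semi-differentiable there and
$$E'_{\hat u,\hat y}(\zeta)=E\big((\Lambda_+)'_{\hat u,\hat y}(\zeta)\big).$$
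Under (A1) and (A2), the known formula at normally efficient points (compare [9, 11, 19]) is thus a case in which nothing has to be trimmed near the reference point.
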